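\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cl}{\mathsf{cl}_{\T}}
\newcommand{\dyn}{\mathsf{dyn}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\dynCQE}{\ensuremath{\mathsf{dynCQE}}}
\newcommand{\PR}{\mathit{PerfectRef}}
\newcommand{\dllite}{\ensuremath{\textit{DL-Lite}_R}}
\newcommand{\knows}{\mathsf{knows}}

\begin{document}
\title{CQE in OWL 2 QL:\\ The Price of the Longest Honeymoon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dynamic Controlled Query Evaluation (CQE) confirms a query whenever some censor entails it together with all earlier confirmations. This ``longest honeymoon'' strategy postpones the first lie, but how often does it lie afterwards? We prove a dichotomy for OWL~2~QL ontologies and denial policies. Queries are Boolean unions of conjunctive queries of bounded size, each safely answerable on its own, drawn independently from an arbitrary distribution. If the policy is acyclic after rewriting and minimization, the expected fraction of truthful answers is at least a (very small) positive constant, independent of the data, the distribution and the length of the session. For every other policy and a suitable size bound, the fraction can tend to zero, although a single censor confirms half of the queries. We also show that this failure is avoidable. For every denial policy, a random hash-based censor, which keeps no history and is first-order rewritable given the hash, confirms each such query with constant probability, provided the query is chosen independently of the censor. For TBoxes without negative inclusions, it comes arbitrarily close to the best worst-case rate of any censor-based strategy.
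\end{abstract}

\section{Introduction}

An ontology that publishes personal data can reveal a secret through a combination of answers that are harmless one by one. Controlled query evaluation (CQE) prevents this by answering from a \emph{censor}, a part of the knowledge that is consistent with a declarative policy~\cite{BoSa13,CKKZ15,LeRS19,CLRS20}. There are usually many incomparable censors, and the usefulness of the system depends on how one is chosen.

Bonatti et al.~\cite{dyn}, building on an idea of Biskup and Bonatti~\cite{BiBo04}, let the queries make this choice. Their method, \dynCQE, confirms a query whenever some censor entails it together with all queries confirmed before. They prove that the first lie comes as late as possible, that the set of confirmed queries is maximal under inclusion, and that in OWL~2~QL every fixed sequence of queries can be processed by first-order (FO) rewriting. The journal version~\cite{AIJ} extends the analysis to open queries.

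These results leave two questions about long sessions. The aim declared in~\cite{dyn} is to confirm as many queries as possible, but a set that is maximal under inclusion may be tiny. Moreover, the rewriting grows with the history, which~\cite{dyn} identifies as an obstacle to practical use. Against a hostile order, no count can be promised: if the policy forbids $C(x)\wedge D(x)$, the session $C(a),D(a),D(a),\ldots$ earns one confirmation. We therefore let the data and the query distribution be arbitrary, and only the sequence be random. We consider Boolean queries of bounded size that can be safely confirmed in isolation.

Our main result determines exactly when \dynCQE\ confirms a constant fraction of such queries, for every size bound. This happens if and only if the policy, once rewritten with respect to the TBox and minimized, is \emph{acyclic}. The criterion is decidable. For every other policy, \dynCQE\ simulates the triangle-free process of random graph theory, and its early confirmations can force it to lie on almost every query.

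After setting up the problem (Sections~\ref{sec:prelim} and~\ref{sec:framework}), we prove in Section~\ref{sec:greedy} a general theorem that drives the positive side. Take any list of satisfiable DNF constraints of bounded width over a bounded domain, scan it in random order, and keep a constraint whenever joint satisfiability allows it. Then a constant fraction is kept in expectation. Section~\ref{sec:dichotomy} derives the dichotomy. Section~\ref{sec:hash} gives a randomized censor that needs no history and guarantees a constant rate for \emph{every} denial policy. If the TBox has no negative inclusions, its worst-case rate is arbitrarily close to that of a strategy that knows the query distribution in advance. Related work and conclusions follow.

\section{Preliminaries}\label{sec:prelim}

We work in \dllite, the logic underlying OWL~2~QL. A role is a binary predicate $P$ or its inverse, and a concept is a unary predicate or $\exists R$ for a role $R$. A TBox $\T$ is a finite set of positive inclusions $X\sqsubseteq Y$ and negative inclusions $X\sqsubseteq\neg Y$ between two concepts or two roles. An ABox $\A$ is a finite set of ground atoms, and $\cl(\A)$ is the set of ground atoms entailed by $\T\cup\A$.

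A BCQ is an existentially closed conjunction of atoms, and a BUCQ is a disjunction of BCQs. The \emph{size} of a BUCQ is the largest number of atoms in a disjunct. A \emph{policy} $\Pol$ is a finite set of denials $q\to\bot$ with $q$ a BCQ, and $q(\Pol)$ is the disjunction of these BCQs.

\begin{proposition}[\cite{CDLLR07}; see also \cite{dyn}]\label{pro:ref}
From $\T$ and a BUCQ $q$ one can compute a BUCQ $\PR(q,\T)$, of size at most that of $q$, such that for every $\A$ consistent with $\T$ we have $\T\cup\A\models q$ iff $\PR(q,\T)$ is true in $\A$. For such $\A$, the theory $\T\cup\Pol\cup\A$ is consistent iff $\PR(q(\Pol),\T)$ is false in $\A$.
\end{proposition}

So if $\T\cup\A$ is consistent and entails a BUCQ $q$ of size at most $k$, some $B\subseteq\A$ with at most $k$ atoms satisfies $\T\cup B\models q$. We call $B$ a \emph{witness} of $q$.

The \emph{triangle-free process} scans the edges of the complete graph $K_N$ in uniformly random order and keeps each edge that closes no triangle with the edges already kept.

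\begin{proposition}[{\cite[Theorem 1]{Boh09}}]\label{pro:tri}
With probability tending to $1$ as $N\to\infty$, the triangle-free process keeps $\Theta(N^{3/2}\sqrt{\log N})$ edges.
\end{proposition}

We also use the minimax theorem and Harris's inequality~\cite{Har60}: for decreasing events that depend on finitely many independent random variables, the probability of the intersection is at least the product of the probabilities.

\section{Framework}\label{sec:framework}

A \emph{specification} is a pair $\langle\T,\Pol\rangle$ with $\T\cup\Pol$ consistent. An \emph{instance} adds an ABox $\A$ consistent with $\T$. An ABox $B$ is \emph{safe} if $\T\cup\Pol\cup B$ is consistent, and a \emph{censor} is a safe subset of $\cl(\A)$. A censor $\C$ \emph{entails} $q$ if $\T\cup\C\models q$.

Given BUCQs $q_1,q_2,\ldots$, the method \dynCQE\ \emph{confirms} $q_n$ iff some censor entails $q_n$ and all previously confirmed queries~\cite[Theorem 3]{dyn}. Otherwise it answers ``false''. A query is \emph{answerable} if some censor entails it. Queries that are not answerable are never confirmed and do not affect later answers, so we leave them out. An answerable query is answered truthfully exactly when it is confirmed.

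\begin{definition}[Rates]
A \emph{$k$-workload} for an instance is a finitely supported probability distribution $\mu$ on its answerable BUCQs of size at most $k$. With $q_1,q_2,\ldots$ drawn independently from $\mu$, let
\begin{align*}
\dyn_k(\T,\Pol)&=\inf_{\A,\mu,n}\ \Pr[\dynCQE\text{ confirms }q_n],\\
\opt_k(\T,\Pol)&=\inf_{\A,\mu}\ \max_{\C\text{ censor}}\ \mu\{q\mid\T\cup\C\models q\}.
\end{align*}
\end{definition}

An instance has finitely many censors. By the law of large numbers, no strategy whose confirmations are jointly entailed by a censor can guarantee a long-run rate above $\opt_k$, even if it knows $\mu$.

Let $\Delta$ be the set of constants of $\Pol$, and $\Sigma$ the set of predicates of $\T\cup\Pol$. A \emph{homomorphism} $B\to B'$ is a map $h$ on constants that fixes $\Delta$ pointwise and satisfies $h(B)\subseteq B'$. If $B\to B'$ and $B'$ is consistent with $\T$, then so is $B$.

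We compute the \emph{reduced policy} $\F$ as follows. Turn each disjunct of $\PR(q(\Pol),\T)$ into an ABox by replacing its variables with fresh constants. Discard those inconsistent with $\T$. While some member receives a homomorphism from another, discard it. Finally, replace each member by its core, a smallest subset to which it maps homomorphically. By Proposition~\ref{pro:ref} and the fact that endomorphisms of cores are automorphisms, we have:
\begin{description}
\item[(R1)] An ABox consistent with $\T$ is safe iff no member of $\F$ maps to it.
\item[(R2)] If $h:F'\to F$ with $F,F'\in\F$, then $F'=F$ and $h$ is an automorphism.
\end{description}

\begin{definition}[Acyclicity]
The \emph{support} of an atom is the set of its constants outside $\Delta$. The \emph{graph} of an ABox has its constants outside $\Delta$ as vertices and the two-element supports of its atoms as edges. A specification is \emph{acyclic} if the graph of every member of $\F$ is a forest.
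\end{definition}

Loops, parallel atoms and cycles through constants of the policy thus do not count as cycles.

\begin{example}\label{ex:tri}
The running example of~\cite{dyn}, which hides that somebody buys a drug of a certain kind, is acyclic. The specification with $\T=\{\knows\sqsubseteq\knows^-\}$ and the denial
\[\exists x,y,z\,(\knows(x,y)\wedge\knows(y,z)\wedge\knows(z,x))\to\bot\]
is not. Let $\A$ say that any two of $N$ people know each other, and ask one query $\knows(a,b)$ per pair, in random order. Then \dynCQE\ is exactly the triangle-free process. \qed
\end{example}

The following theorem is our main result. It is proved in Section~\ref{sec:dichotomy}.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\langle\T,\Pol\rangle$ be a \dllite\ specification.
\begin{enumerate}
\item If it is acyclic, then $\dyn_k(\T,\Pol)>0$ for every $k\ge1$.
\item Otherwise $\dyn_k(\T,\Pol)=0$ for some $k$. More precisely, for every $N\ge3$ there are an instance with $O(N^2)$ atoms and $\binom N2$ distinct answerable ground BCQs of size at most $k$ with the following properties. One censor entails at least half of them. If they are asked in uniformly random order, \dynCQE\ confirms a fraction $O(\sqrt{(\log N)/N})$ of them, with probability tending to $1$.
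\end{enumerate}
\end{theorem}

\section{Greedy Satisfaction of Random Constraints}\label{sec:greedy}

Fix $r\ge1$, $d\ge2$, and a finite set of variables with $d$ values each. A \emph{term} is a partial assignment to at most $r$ variables. A \emph{constraint} is a non-empty set of terms, and a total assignment satisfies it if it extends one of them. The number of terms is unrestricted, which will let us handle existential queries.

Let $\mu$ be a probability distribution on constraints; we ignore constraints of probability zero. Draw $c_1,c_2,\ldots$ independently from $\mu$. The \emph{greedy procedure} keeps $c_n$ iff it is jointly satisfiable with the constraints already kept. Let $\sigma$ be the first total assignment, in a fixed order, that satisfies all constraints ever kept, and put
\[p=\Ex\,\mu\{c\mid\sigma\text{ satisfies }c\}.\]

\begin{theorem}\label{thm:greedy}
There is $\varepsilon(r,d)>0$ such that $p\ge\varepsilon(r,d)$ for every set of variables and every $\mu$. Consequently, each $c_n$ is kept with probability at least $\varepsilon(r,d)$. Also, from any finite list of constraints scanned in uniformly random order, the expected fraction kept is at least $\varepsilon(r,d)$.
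\end{theorem}

For the first consequence, note that $c_n$ is independent of the past and that every constraint satisfied by $\sigma$ is compatible with those kept before step $n$. For the second, draw positions of the list uniformly. Their first occurrences come in random order, and an entry is kept iff $\sigma$ satisfies it.

The difficulty in bounding $p$ is that the procedure never explicitly fixes a variable, and different variables are decided at widely different times. We inspect $\sigma$ with a decision tree that depends only on $\mu$ and whose level $j$ corresponds roughly to time $2^j$. The tree is small on average over its levels (Lemma~\ref{lem:tree}). A constraint rarely becomes unsatisfiable long before the tree falsifies it (Lemma~\ref{lem:key}). Hence constraints that arrive shortly before their inspection are usually kept. Since the tree is small, a share of the whole distribution must survive inspection too (Lemma~\ref{lem:step}).

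For a partial assignment $\rho$, the \emph{residual terms} of $c$ are the sets $\tau\setminus\rho$ for $\tau\in c$ compatible with $\rho$. The \emph{width} $w(c,\rho)$ is the largest size of a residual term, or $-1$ if there is none. Width never increases as $\rho$ grows. If it is $0$, it stays $0$ and all total extensions of $\rho$ satisfy $c$. For a set $U$ of variables, let $H_\rho(U)$ be the set of constraints of positive width all of whose longest residual terms mention a variable of $U$. For $\rho\subseteq\rho'$ we have
\begin{equation}\label{eq:drop}
w(c,\rho')<w(c,\rho)\quad\text{iff}\quad c\in H_\rho(\mathrm{dom}\,\rho').
\end{equation}

For each total assignment $\sigma$ we define increasing sets of variables $W_j$, $j\in\mathbb Z$. Write $\rho_j$ for the restriction of $\sigma$ to $W_j$, and put $w_j(c)=w(c,\rho_j)$ and $H_j=H_{\rho_j}$. Given $\rho_j$, let $U_{j,0}=\emptyset$. For $L\ge1$, let $U_{j,L}$ be the first set $U\supseteq U_{j,L-1}$, in a fixed order, that maximizes
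\[\mu(H_j(U))-2^{-j-L}|U|.\]
The sets $W_i$ are given by
\[W_i=\bigcup\{U_{j,L}\mid L\ge1,\ j+2L\le i\}.\]
This recursion is well founded. Whatever $\rho_j$ is, $U_{j,L}=\emptyset$ when $j+L<0$. So $W_i=\emptyset$ for $i\le0$, and each later $W_i$ is determined by earlier levels.

The possible values of $\rho_i$ are the \emph{nodes of level $i$}. By induction, all total extensions of such a node have the same $\rho_j$ for $j\le i$. Thus the nodes of level $i$ partition the total assignments, and
\begin{equation}\label{eq:kraft}
\sum_{\rho\text{ of level }i}d^{-|\rho|}=1.
\end{equation}
The \emph{forecast} $\varphi_j(c)$ is the least $L\ge1$ with $c\in H_j(U_{j,L})$, or $\infty$ if there is none. Both $w_j$ and $\varphi_j$ are determined by $\rho_i$ for any $i\ge j$.

\begin{lemma}\label{lem:tree}
The following hold for every total assignment and every $L\ge1$.
\begin{enumerate}
\item[(a)] If $\varphi_j(c)\le L$, then $w_{j+2L}(c)<w_j(c)$. For each $c$, there are at most $2rL$ indices $j$ with $\varphi_j(c)\le L$.
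\item[(b)] For every set $Z$ of variables, $\mu\{c\in H_j(Z)\mid\varphi_j(c)>L\}\le2^{-j-L}|Z|$. In particular, $\varphi_j(c)$ is finite if $w_j(c)\ge1$.
\item[(c)] $\sum_i2^{-i}|W_i|\le8r$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from \eqref{eq:drop} and $U_{j,L}\subseteq W_{j+2L}$. The width of $c$ drops at most $r$ times, and each such $j$ is among the $2L$ indices preceding a drop.

(b) Compare the maximizer $U_{j,L}$ with $U_{j,L}\cup Z$. For the last claim, let $Z$ contain all variables and let $L\to\infty$.

(c) Comparing $U_{j,L}$ with $U_{j,L-1}$ gives $|U_{j,L}\setminus U_{j,L-1}|\le2^{j+L}\mu\{\varphi_j=L\}$. Each variable of $W_i$ lies in such a difference with $j+2L\le i$. By (a),
\[\sum_i2^{-i}|W_i|\le\sum_{L\ge1}2^{1-L}\sum_j\mu\{\varphi_j=L\}\le\sum_{L\ge1}2^{1-L}\,2rL=8r.\]
\qed
\end{proof}

From now on $\sigma$ is the outcome of the greedy procedure, and the constraints arrive at the times of a Poisson process of rate $1$. Let $K(t)$ be the set of constraints that are not jointly satisfiable with those kept up to time $t$. It increases with $t$. Put $\kappa=\ln d$. The next lemma bounds the effect of the dependence of $\rho_i$ on the arrivals.

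\begin{lemma}\label{lem:select}
Fix a level $i$.
\begin{enumerate}
\item[(a)] If random variables $X_\rho$ satisfy $\Ex e^{X_\rho}\le1$ for each fixed node $\rho$ of level $i$, then $\Ex X_{\rho_i}\le\kappa\Ex|W_i|$.
\item[(b)] Let $G=G(\rho_i)$ be a set of constraints determined by $\rho_i$. Let $N$ count the arrivals up to time $t$ that lie in $G$, and let $N^+$ count those among them that are kept. For every $\lambda>0$,
\begin{align}
\lambda\,\Ex N&\le e^\lambda t\,\Ex\mu(G)+\kappa\Ex|W_i|,\label{eq:upper}\\
\Ex N^+&\ge\tfrac12t\,\Ex\mu(G\setminus K(t))-\kappa\Ex|W_i|.\label{eq:lower}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
By Jensen's inequality and \eqref{eq:kraft},
\[\Ex\bigl[X_{\rho_i}-\kappa|W_i|\bigr]\le\ln\Ex\sum_\rho d^{-|\rho|}e^{X_\rho}\le0.\]
For fixed $\rho$, the count $N(\rho)$ of arrivals in $G(\rho)$ is Poisson. So (a) applies to $\lambda N(\rho)-(e^\lambda-1)t\mu(G(\rho))$, giving \eqref{eq:upper}. The kept arrivals in $G(\rho)$ form a counting process whose intensity just after time $u$ is $\mu(G(\rho)\setminus K(u))$. Its exponential martingale shows that (a) applies to
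\[(1-e^{-1})\int_0^t\mu(G(\rho)\setminus K(u))\,du-N^+(\rho).\]
Since $K(u)\subseteq K(t)$ and $1-e^{-1}\ge\frac12$, we get \eqref{eq:lower}. \qed
\end{proof}

Let $s$ be the least integer with $2^s\ge8r^2$, and put $t_j=2^{j-s}$.

\begin{lemma}\label{lem:key}
There is a constant $C=C(r,d)$ such that
\[\sum_j\Ex\,\mu\{c\in K(t_j)\mid w_j(c)\ge0\}\le C.\]
\end{lemma}
\begin{proof}
Fix a node $\rho$ of level $j$. Put $t=t_j$ and $\beta=\mu\{\varphi_j=1\}$, where widths and forecasts are those at $\rho$. Call $c$ \emph{regular} if $w_j(c)\ge0$ and $\varphi_j(c)\ge2$.

\smallskip\noindent\emph{Balanced marks.}
We give each regular constraint a random \emph{mark}, one of its longest residual terms. The mark is empty if the width is $0$. The \emph{load} $\ell(v)$ is the probability that a constraint drawn from $\mu$ is regular and its mark mentions $v$. For a term or a set of variables, $\ell$ denotes the sum of the loads of its variables.

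Fix $L\ge2$ and non-negative weights $y(v)$, and let $Z_u=\{v\mid y(v)>u\}$. For $c$ of positive width, with $\tau$ ranging over its longest residual terms,
\[\min_\tau y(\tau)\le r\min_\tau\max_{v\in\tau}y(v)=r\int_0^\infty\mathbf1[c\in H_j(Z_u)]\,du.\]
Lemma~\ref{lem:tree}(b), applied with $L-1$, now gives
\[\sum_{c:\ \varphi_j(c)=L}\mu(c)\min_\tau y(\tau)\le r2^{1-j-L}\sum_vy(v).\]
By the minimax theorem, we can choose the mark distributions of the constraints with forecast $L$ so that they contribute a load $\ell_L(v)\le r2^{1-j-L}$ to every $v$. Also $\sum_v\ell_L(v)\le r\mu\{\varphi_j=L\}$. Summing over $L$, and using Cauchy--Schwarz with $\sum_{L\ge2}2^{-L/2}\le2$, we obtain
\begin{equation}\label{eq:load}
t\,\ell(v)\le\frac1{8r},\qquad
\Lambda:=\sum_v\ell(v)^2\le4r^22^{-j}\sum_{L\ge2}2^{-L/2}\mu\{\varphi_j=L\}.
\end{equation}

\noindent\emph{Certificates.}
Let $S$ be the Poisson set of arrivals in $[0,t]$ whose constraint has width at least $0$ at $\rho$. Its regular points receive independent marks. Run the greedy procedure on $S$, allowing only assignments that extend $\rho$. In this proof, ``kept'' refers to this run unless stated otherwise. Let $m_\rho$ be the mass of the constraints of width at least $0$ that no extension of $\rho$ satisfies together with the kept ones.

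Let $\pi$ be a partial assignment to variables outside $\rho$. A point of $S$ is \emph{$\pi$-free} if it is regular and its mark shares no variable with $\pi$ or with the mark of another point. Call $\pi$ a \emph{certificate} if every kept point that is not $\pi$-free has a residual term contained in $\pi$. A solution of the kept constraints yields a certificate. Conversely, $\rho$, a certificate $\pi$, and the marks of the $\pi$-free points form a consistent partial assignment that satisfies all kept constraints.

Fix an order on partial assignments in which smaller ones come first. Let $\pi(S)$ be the first certificate, and let $\nu(S)$ count the points that are not $\pi(S)$-free. Retaining one residual term for each kept point among these gives another certificate, so $|\pi(S)|\le r\nu(S)$.

Let $Z$ be the set of variables in $\pi(S)$ or in a mark of $S$, and let $Y$ be the sum of the loads of the marks of $S$. A regular constraint whose mark avoids $Z$ can be satisfied together with $\rho$ and all kept constraints. With \eqref{eq:load}, this gives
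\begin{equation}\label{eq:m}
m_\rho\le\beta+\ell(Z),\qquad t\,\ell(Z)\le\nu(S)/8+tY.
\end{equation}

\noindent\emph{Stability.}
Let $S'$ be an independent copy of $S$. Call it \emph{good} if all its points are regular, and their marks avoid $Z$ and pairwise share no variable. Suppose $S'$ is good. Then the kept points of $S$ and all points of $S'$ are jointly satisfiable by an extension of $\rho$. By induction on arrival time, these are exactly the points kept in the run on $S\cup S'$.

It follows that $\pi(S)$ is a certificate for $S\cup S'$, and that every certificate for $S\cup S'$ is one for $S$. Hence $\pi(S\cup S')=\pi(S)$. The set $B$ of points of $S\cup S'$ that are not $\pi(S\cup S')$-free is therefore contained in $S$ and has size $\nu(S)$.

Now drop the assumption that $S'$ is good. The set $B$ is a function of $S\cup S'$. Given this union, each point belongs to $S$ independently with probability $1/2$. Thus
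\begin{equation}\label{eq:sym}
\Ex\bigl[2^{\nu(S)}\Pr(S'\text{ good}\mid S)\bigr]\le\Ex\bigl[2^{|B|}\mathbf1[B\subseteq S]\bigr]=1.
\end{equation}
Given $S$, goodness is the intersection of the following decreasing events: no point has forecast $1$; no mark mentions $v$, for each $v\in Z$; at most one mark mentions $v$, for each $v\notin Z$. Harris's inequality and $(1+x)e^{-x}\ge e^{-x^2/2}$ give
\[\Pr(S'\text{ good}\mid S)\ge\exp\bigl(-t\beta-t\ell(Z)-t^2\Lambda/2\bigr).\]
Combining this with \eqref{eq:m}, \eqref{eq:sym} and $\ln2-\frac18\ge\frac12$, we get
\[\Ex\exp\bigl(\nu(S)/2-tY\bigr)\le\exp\bigl(t\beta+t^2\Lambda/2\bigr).\]

Every mark $\tau$ has $t\ell(\tau)\le1/8$, and the expected load of the mark of one draw from $\mu$ is $\Lambda$, counting $0$ for unmarked draws. Since $e^{2x}-1\le3x$ on $[0,1/8]$, the exponential formula for Poisson sums gives $\Ex e^{2tY}\le e^{3t^2\Lambda}$. By Cauchy--Schwarz,
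\[\Ex\exp\bigl(\nu(S)/4+tY/2\bigr)\le\exp\bigl(t\beta/2+2t^2\Lambda\bigr).\]
Together with \eqref{eq:m}, this yields $\Ex e^{tm_\rho/2}\le e^{t\beta+2t^2\Lambda}$.

\smallskip\noindent\emph{Summing over levels.}
When $\rho=\rho_j$, the assignment $\sigma$ extends $\rho$. The restricted run then makes the same decisions as the original procedure, so $\mu\{c\in K(t_j)\mid w_j(c)\ge0\}\le m_{\rho_j}$. Write $\beta_j,\Lambda_j$ for the values of $\beta,\Lambda$ at $\rho_j$. Lemma~\ref{lem:select}(a) gives
\[\Ex m_{\rho_j}\le2\Ex\beta_j+4t_j\Ex\Lambda_j+2\kappa\Ex|W_j|/t_j.\]
By Lemma~\ref{lem:tree} and \eqref{eq:load}, we have $\sum_j\beta_j\le2r$, $\sum_jt_j\Lambda_j\le r\sum_LL2^{-L/2}$ and $\sum_j|W_j|/t_j\le8r2^s$. The lemma follows. \qed
\end{proof}

We now measure how much mass reaches a given width without being due for inspection soon. Put $f(x)=2^{2^{4x}}$ and
\[p_w(L)=\Ex\,\mu\{c\mid0\le w_j(c)\le w\text{ and }\varphi_j(c)>L\text{ for some }j\}.\]

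\begin{lemma}\label{lem:step}
There is a multiple $L_*=L_*(r,d)$ of $4$ with the following property. Let $1\le w\le r$, let $L\ge L_*$ be a multiple of $4$, and suppose $p_w(L)\ge L^{-1/2}$. Then $p\ge\frac12L^{-1/2}$, or $p_{w-1}(L')\ge(L')^{-1/2}$ for one of the first $r$ iterates $L'=f(L),f(f(L)),\ldots$
\end{lemma}
\begin{proof}
Put $a=L^{-1/2}$ and $b=L/4$, and suppose $p<a/2$. Below, ``large'' means large in terms of $r$ and $d$ only.

Say that $c$ is \emph{waiting} at $j$ if $1\le w_j(c)\le w$ and $\varphi_j(c)>L$. Constraints that reach width $0$ are satisfied by $\sigma$. So the constraints that are waiting at some level have expected mass at least $a/2$.

Put $c$ in $G_j$ if $j$ is the least index at which $c$ is waiting and
\[w_{j+1}(c)<w_j(c)\quad\text{or}\quad\varphi_{j+1}(c)\le L.\]
Every constraint that is ever waiting has such an index. Indeed, it keeps waiting until the displayed condition holds, its width eventually drops by Lemma~\ref{lem:tree}(a,b), and the condition fails for $j\le-L-2$. The sets $G_j$ are disjoint, $G_j$ is determined by $\rho_{j+1}$, and $\sum_j\Ex\mu(G_j)\ge a/2$. By Lemma~\ref{lem:tree}(a),
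\begin{equation}\label{eq:G}
c\in G_j\quad\text{implies}\quad w_{j+2L+1}(c)\le w-1.
\end{equation}

\noindent\emph{Many arrivals in $G_j$ are kept.}
A constraint of $G_j$ with $w_{j+2b}(c)=-1$ lies in $H_j(W_{j+2b})$. By Lemma~\ref{lem:tree}(b,c), the total mass of these constraints, over all $j$, is at most $8r2^{2b-L}$. Any other constraint of $G_j\cap K(t_{j+b})$ is counted in Lemma~\ref{lem:key} at every level from $j+b$ to $j+2b$. Since the $G_j$ are disjoint, for large $L$ we get
\[\sum_j\Ex\mu(G_j\cap K(t_{j+b}))\le8r2^{-L/2}+C/b\le a/4.\]
Let $N_j^+$ count the kept arrivals in $G_j$ up to time $t_{j+b}$. By \eqref{eq:lower} and Lemma~\ref{lem:tree}(c), for large $L$,
\begin{equation}\label{eq:kept}
\sum_j\frac{\Ex N_j^+}{t_{j+b}}\ge\frac a8-8r\kappa2^{1+s-b}\ge\frac a{10}.
\end{equation}

\noindent\emph{From arrivals back to mass.}
Let $L_0=L$ and $L_i=f(L_{i-1})$. Put $x_1=2L+1$ and $x_{i+1}=x_i+2L_i$, so that $x_i\le3L_{i-1}$. For $1\le i\le r$ define
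\[G_{j,i}=\{c\in G_j\mid0\le w_{j+x_i}(c)\le w-1,\ \varphi_{j+x_i}(c)>L_i\}.\]
This set is determined by $\rho_{j+x_i}$, and $\sum_j\Ex\mu(G_{j,i})\le p_{w-1}(L_i)$.

A kept constraint $c\in G_j$ is satisfied by $\sigma$, so its width is never $-1$. By \eqref{eq:G}, its width drops at most $r-1$ times after level $j+x_1$. Thus $w_{j+x_i}(c)=w_{j+x_{i+1}}(c)$ for some $i\le r$, and Lemma~\ref{lem:tree}(a) gives $c\in G_{j,i}$.

Let $N_{j,i}$ count the arrivals in $G_{j,i}$ up to time $t_{j+b}$. By \eqref{eq:kept}, some $i$ satisfies $\sum_j\Ex N_{j,i}/t_{j+b}\ge a/(10r)$. Apply \eqref{eq:upper} at level $j+x_i$, divide by $t_{j+b}$, and sum over $j$. For large $L$ and all $\lambda>0$,
\[\frac{\lambda a}{10r}\le e^\lambda p_{w-1}(L_i)+8r\kappa2^{s-b+x_i}\le e^\lambda p_{w-1}(L_i)+2^{3L_{i-1}}.\]
Take $\lambda=2^{4L_{i-1}-2}$. For large $L$ the left side is at least $2^{3L_{i-1}}+1$. Therefore $p_{w-1}(L_i)\ge e^{-\lambda}\ge4^{-\lambda}=L_i^{-1/2}$. \qed
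\end{proof}

\begin{proof}[of Theorem~\ref{thm:greedy}]
For $j<-L_*$, every constraint has $0\le w_j(c)\le r$ and $\varphi_j(c)>L_*$. So $p_r(L_*)=1$. Apply Lemma~\ref{lem:step} at most $r$ times, and recall that $p\ge p_0(L)$ for every $L$. We obtain $p\ge\frac12M^{-1/2}$, where $M$ is the $r^2$-th iterate of $f$ at $L_*$. \qed
\end{proof}

\section{A Dichotomy for Dynamic CQE}\label{sec:dichotomy}

To apply Theorem~\ref{thm:greedy}, we need to describe censors by variables that can be set freely, with no side conditions. Acyclicity makes this possible.

\begin{lemma}\label{lem:encode}
For every acyclic specification there is $d\ge2$ with the following property. Every instance has a finite set of $d$-valued variables and a map $\sigma\mapsto\C_\sigma$ from total assignments to censors such that:
\begin{enumerate}
\item every censor is contained in some $\C_\sigma$;
\item whether $k$ given atoms belong to $\C_\sigma$ depends on at most $3k+1$ variables.
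\end{enumerate}
\end{lemma}
\begin{proof}
Close $\F$ under two operations: replacing a vertex by a constant of $\Delta$, and identifying two adjacent vertices. The resulting family $\F^+$ is finite, and its graphs are forests. Rename vertices so that different members share none, and choose a root in each tree.

Call a homomorphism \emph{proper} if it sends vertices outside $\Delta$ and adjacent vertices to distinct constants. An improper homomorphism factors through one of the two operations. So, by (R1), a subset of $\cl(\A)$ is safe iff no member of $\F^+$ maps properly to it.

Introduce a variable $x_Y$ for each set $Y$ of at most two constants of $\A$ outside $\Delta$. Its value \emph{selects} a set of $\Sigma$-atoms of $\cl(\A)$ with support $Y$. In addition, $x_\emptyset$ \emph{declares} a set of roots, and $x_{\{a\}}$ \emph{flags} a set of non-root vertices at $a$. The number of values is bounded in terms of the specification. We repeat values to make it exactly $d$.

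A vertex $u$ is \emph{matched at $a$} if every atom with support $\{u\}$ becomes a selected atom under $u\mapsto a$, and every child of $u$ is flagged at $a$. We define \emph{sound} sets as follows.
\begin{itemize}
\item $\emptyset$ is sound if no member of $\F^+$ has all its roots declared and all its atoms of empty support selected.
\item $\{a\}$ is sound if $\emptyset$ is sound and every root matched at $a$ is declared.
\item $\{a,b\}$ is sound if $\{a\}$ and $\{b\}$ are sound and the following holds, also with $a$ and $b$ exchanged. If a vertex $v$ with parent $u$ is matched at $b$, and all atoms with support $\{u,v\}$ become selected under $u\mapsto a$, $v\mapsto b$, then $v$ is flagged at $a$.
\end{itemize}
Let $\C_\sigma$ consist of the selected atoms with sound support and the atoms of $\cl(\A)$ whose predicate is outside $\Sigma$. Membership of an atom depends only on the $x_Y$ with $Y$ contained in its support. These are $x_\emptyset$ and at most three others, which proves item~2.

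Suppose that $h$ maps some $F\in\F^+$ properly to $\C_\sigma$. Then $\emptyset$ is sound, and so are the images of all vertices and edges of $F$. By induction from the leaves, every vertex $u$ is matched at $h(u)$. Hence all roots of $F$ are declared. Its atoms of empty support are selected, contradicting the soundness of $\emptyset$. So $\C_\sigma$ is a censor.

For item~1, take a censor $\C$ and select its $\Sigma$-atoms. Let $F_u$ be the set of atoms whose support is non-empty and lies in the subtree of $u$. Declare a root $u$ iff $F_u$ maps properly to $\C$. Flag a vertex $v$ with parent $u$ at $a$ iff $F_v$, together with the atoms of support $\{u,v\}$, maps properly to $\C$ with $u\mapsto a$.

Maps on different subtrees can be combined, so $u$ is matched at $a$ iff $F_u$ maps properly to $\C$ with $u\mapsto a$. Since $\C$ is safe, $\emptyset$ is sound. All singletons and pairs are then sound by the choice of declarations and flags. Thus $\C\subseteq\C_\sigma$. \qed
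\end{proof}

On the other side, any cycle in the reduced policy can play the role of the triangle in Example~\ref{ex:tri}.

\begin{lemma}\label{lem:cycle}
Suppose the graph of $F\in\F$ has a cycle. For every $N\ge3$ there are distinct ABoxes $B_e$, one for each edge $e$ of $K_N$, with at most $6|F|$ atoms each and the following property. For every edge set $\Gamma$, the union $B_\Gamma=\bigcup_{e\in\Gamma}B_e$ is consistent with $\T$, and it is safe iff $\Gamma$ is triangle-free.
\end{lemma}
\begin{proof}
Take a shortest cycle $v_1,\ldots,v_g$, which has no chord. Split it into the paths $(v_1,v_2)$, $(v_2,v_3)$ and $(v_3,\ldots,v_g,v_1)$. Let $F_i$ consist of the atoms of $F$ that mention no cycle vertex outside the $i$-th path. Then $F=F_1\cup F_2\cup F_3$, and an atom joining two cycle vertices lies in exactly one $F_i$.

For distinct $a,b\in\{1,\ldots,N\}$, obtain $F_i^{ab}$ from $F_i$ by renaming the vertices $v$ of the $i$-th path. The first becomes $(v,a)$, the last becomes $(v,b)$, and each inner one becomes $(v,a,b)$. All other constants are unchanged. Put
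\[B_{\{a,b\}}=\bigcup_{i=1}^3\bigl(F_i^{ab}\cup F_i^{ba}\bigr).\]
Forgetting indices gives a homomorphism $\mathrm{pr}:B_\Gamma\to F$, so $B_\Gamma$ is consistent with $\T$. If $abc$ is a triangle of $\Gamma$, then $F_1^{ab}\cup F_2^{bc}\cup F_3^{ca}$ is a copy of $F$, and $B_\Gamma$ is unsafe.

Conversely, suppose $B_\Gamma$ is unsafe. By (R1) there is $h:F'\to B_\Gamma$ with $F'\in\F$. By (R2), $F'=F$ and $\mathrm{pr}\circ h$ is an automorphism. Precomposing $h$ with its inverse, we may assume that $\mathrm{pr}\circ h$ is the identity. Write $h(v_1)=(v_1,a)$, $h(v_2)=(v_2,b)$ and $h(v_3)=(v_3,c)$.

The atoms along the first two paths show that $\{a,b\},\{b,c\}\in\Gamma$. The inner vertices of the third path belong to only one copy of $F_3$ each. So the atoms along that path all map into $F_3^{ca}$, and $\{c,a\}\in\Gamma$. Thus $\Gamma$ has a triangle. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
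Suppose the specification is acyclic, and let $q$ be answerable and of size at most $k$. The censor $\C_\sigma$ entails $q$ iff it contains a witness of $q$. By Lemma~\ref{lem:encode}, the assignments $\sigma$ for which this happens are described by a non-empty set of terms on at most $3k+1$ variables each, that is, by a constraint. By item~1 of that lemma, a set of queries is entailed by one censor iff their constraints are jointly satisfiable. So \dynCQE\ is the greedy procedure on these constraints, and Theorem~\ref{thm:greedy} gives $\dyn_k\ge\varepsilon(3k+1,d)$.

Otherwise, apply Lemma~\ref{lem:cycle} and put $k=6|F|$. Let $\A$ be the union of all $B_e$, and let $q_e$ be the conjunction of the atoms of $B_e$. Some censor entails all $q_e$ with $e\in\Gamma$ iff $B_\Gamma$ is safe, that is, iff $\Gamma$ is triangle-free. Hence each $q_e$ is answerable, and a balanced complete bipartite $\Gamma$ gives a censor entailing at least half of the queries. In random order, \dynCQE\ runs the triangle-free process, and Proposition~\ref{pro:tri} gives the stated fraction.

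Finally, under the uniform workload the first occurrences come in random order, and repeated queries receive their earlier answers. As $n\to\infty$, the probability of confirming $q_n$ therefore converges to the expected final edge density of the process. This tends to $0$ as $N\to\infty$, so $\dyn_k=0$. \qed
\end{proof}

The same proof shows that, for acyclic specifications, the constant fraction also holds for any fixed list of answerable queries of size at most $k$ asked in uniformly random order.

\section{Towards Stateless Techniques with Optimal Rate}\label{sec:hash}

A strategy that confirms every query it can add to its earlier confirmations is \dynCQE\ by definition. For cyclic specifications, a constant rate for all size bounds therefore requires lying earlier than necessary. We show that a static censor suffices, provided it is chosen at random.

\begin{definition}[Hashed censor]
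Let $\A_N$ be the set of all $\Sigma$-atoms over $\Delta$ and $N$ fresh constants, called \emph{buckets}. A \emph{template} is a set $D\subseteq\A_N$ to which no member of $\F$ maps. A \emph{hash} is a function $h$ that fixes $\Delta$ and sends every other constant to a bucket. We put
\[\C_{D,h}(\A)=\{\alpha\in\cl(\A)\mid h(\alpha)\in D\text{ or the predicate of }\alpha\text{ is not in }\Sigma\}.\]
\end{definition}

\begin{proposition}\label{pro:hash}
For every instance, template $D$ and hash $h$, the set $\C=\C_{D,h}(\A)$ is a censor, and $\C_{D,h}(\C)=\C$. For every BUCQ $q$, entailment of $q$ by $\C$ is expressed by an FO sentence over $\A$ and the table of $h$ that depends only on $q$, $\T$, $\Pol$ and $D$.
\end{proposition}
\begin{proof}
A homomorphism from a member of $\F$ to $\C$ would compose with $h$ into one to $D$. So $\C$ is safe by (R1). The equality follows from $\C\subseteq\cl(\C)\subseteq\cl(\A)$.

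For the rewriting, take $\PR(q,\T)$ and replace each $\Sigma$-atom $\alpha$ by the conjunction of two conditions. The first is the perfect rewriting of $\alpha$ as an atomic query with free variables, which tests membership in $\cl(\A)$, as in~\cite{CLRS20}. The second is $h(\alpha)\in D$, a finite disjunction of conditions on the hash values of the terms of $\alpha$. \qed
\end{proof}

The equality $\C_{D,h}(\C)=\C$ is the indistinguishability property of~\cite{CLRS20}. Even a user who knows $D$ and $h$ receives the same answers from $\A$ as from the safe ABox $\C$. Randomness is needed only for cooperativity.

\begin{theorem}\label{thm:hash}
For every \dllite\ specification and every $k\ge1$, there are $\gamma>0$ and a distribution on pairs $(D,h)$, independent of the ABox, with the following property. In every instance, every fixed answerable BUCQ of size at most $k$ is entailed by $\C_{D,h}(\A)$ with probability at least $\gamma$. In particular, $\opt_k(\T,\Pol)\ge\gamma$.

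If $\T$ has no negative inclusions, then for every $0<\eta<1$ one can take $\gamma=(1-\eta)\,\opt_k(\T,\Pol)$.
\end{theorem}
\begin{proof}
Let $h$ send constants outside $\Delta$ to independent uniform buckets, independently of $D$. An answerable query of size at most $k$ has a safe witness in $\cl(\A)$ with at most $k$ atoms. Let $B$ be its set of $\Sigma$-atoms. It suffices to bound $\Pr[h(B)\subseteq D]$ from below, and we may assume $B\ne\emptyset$. The set $B$ has at most $2k$ constants outside $\Delta$. If $h$ is injective on them, then $h(B)$ is isomorphic to $B$ and is itself a template.

Take $N=2k$ and let $D$ be a uniformly random template. Then $h$ is injective on these constants and $D=h(B)$ with probability at least
\[\gamma=(2k)!\,(2k)^{-2k}\,2^{-|\A_{2k}|}.\]
Averaging over any workload gives $\opt_k\ge\gamma$.

Now suppose that $\T$ has no negative inclusions. Then $\A_N$ is consistent with $\T$, it equals $\cl(\A_N)$, and its censors are exactly the templates. Consider the finite game in which one player picks a template $D$, the other picks a non-empty template $B'$ with at most $k$ atoms, and the first wins iff $B'\subseteq D$.

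Reading each $B'$ as a ground BCQ, a mixed strategy of the second player is a $k$-workload for $\A_N$. Some censor $\C$ entails a mass of at least $\opt_k$ of it. The template $\cl(\C)$ contains all the $B'$ that $\C$ entails. By the minimax theorem, there is a distribution on $D$ with $\Pr[B'\subseteq D]\ge\opt_k$ for every $B'$.

The hash is injective on the constants of $B$ with probability at least $1-2k^2/N$. Choosing $N\ge2k^2/\eta$ completes the proof. \qed
\end{proof}

By linearity of expectation, Theorem~\ref{thm:hash} gives an expected fraction of at least $\gamma$ on \emph{every} sequence of such queries chosen independently of $(D,h)$, in any order and of any length. The rewriting of a query does not depend on the history. The cost is that a hashed censor need not be maximal, and it may lie on the first query.

\begin{example}
In Example~\ref{ex:tri}, use two buckets and $D=\{\knows(1,2),\knows(2,1)\}$. The system reveals an acquaintance iff the two people hash to different buckets. Every answerable query of size $1$ is confirmed with probability at least $1/2$. A triangle-free graph on $N$ vertices has at most $N^2/4$ edges by Mantel's theorem, so this is optimal. Here $\opt_1=1/2$, whereas $\dyn_1=0$. \qed
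\end{example}

\section{Related Work}

The closest works are~\cite{dyn} and its journal version~\cite{AIJ}, which compare censors by inclusion or by the position of the first differing answer, and study the complexity of the resulting semantics. Static approaches select a secure view or reason over all censors~\cite{BoSa13,CKKZ15,LeRS19,CLRS20}. To our knowledge, none of these works bounds the fraction of truthful answers. Theorem~\ref{thm:hash} does not conflict with the result of~\cite{dyn} that static specifications cannot simulate \dynCQE, since hashed censors give different answers. Random queries have been used to measure utility in the auditing of sum queries~\cite{Nab06}.

The procedure of Theorem~\ref{thm:greedy}, applied to the list of all clauses of a given length, is the random satisfiable process of Krivelevich, Sudakov and Vilenchik~\cite{KSV09}. It is also random serial dictatorship with dichotomous preferences, for which Adamczyk, Sankowski and Zhang~\cite{ASZ14} prove a constant welfare guarantee in one-sided matching. We know of no earlier guarantee for arbitrary lists of bounded-width DNFs.

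Several ingredients have precedents. Lemma~\ref{lem:select} is an Occam's razor bound~\cite{BEHW87}. The load balancing in Lemma~\ref{lem:key} is a fractional Hall-type argument in the spirit of~\cite{AH00}. Its stability step combines classical double sampling with ideas from the sampling lemma of G\"artner and Welzl~\cite{GW01} and from decision list compression~\cite{LWZ20}. Lemma~\ref{lem:encode} adapts the construction of homomorphism duals of trees~\cite{NT00}. The sparsity of the triangle-free process was first shown by Erd\H{o}s, Suen and Winkler~\cite{ESW95}; we use Bohman's sharp form~\cite{Boh09}. Hashing into a template is the random blow-up argument of Tur\'an theory~\cite{MS65}.

\section{Conclusions}

For OWL~2~QL with denial policies, the longest honeymoon guarantees a constant share of truthful answers on all random workloads of bounded query size exactly when the reduced policy is acyclic. A hashed censor guarantees a constant share for every denial policy, without storing any history.

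Some questions remain. Our lower bound on $\dyn_k$ is the reciprocal of a tower of exponentials of height $O(k^2)$, so it is only qualitative, and its true order is unknown. For cyclic specifications, the proof uses queries of size up to six times that of a member of the reduced policy, and we have not classified smaller sizes. It is also open whether stateless censors can approach $\opt_k$ in the presence of negative inclusions, and how the dichotomy extends to the other profiles of OWL~2.

\begin{thebibliography}{99}
\bibitem{ASZ14} M. Adamczyk, P. Sankowski, Q. Zhang. Efficiency of truthful and symmetric mechanisms in one-sided matching. arXiv:1407.3957, 2014.
\bibitem{AH00} R. Aharoni, P. Haxell. Hall's theorem for hypergraphs. \emph{J. Graph Theory} 35, 2000.
\bibitem{BiBo04} J. Biskup, P. Bonatti. Controlled query evaluation for known policies by combining lying and refusal. \emph{Ann. Math. Artif. Intell.} 40, 2004.
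\bibitem{BEHW87} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. \emph{Inf. Process. Lett.} 24, 1987.
\bibitem{Boh09} T. Bohman. The triangle-free process. \emph{Adv. Math.} 221, 2009. arXiv:0806.4375.
\bibitem{AIJ} P. Bonatti, G. Cima, D. Lembo, F. Magliocca, L. Marconi, R. Rosati, L. Sauro, D. F. Savo. Enhancing cooperativity in controlled query evaluation over ontologies. \emph{Artif. Intell.}, 2025.
\bibitem{dyn} P. Bonatti, G. Cima, D. Lembo, L. Marconi, R. Rosati, L. Sauro, D. F. Savo. CQE in OWL 2 QL: A ``longest honeymoon'' approach (extended version). arXiv, July 2022.
\bibitem{BoSa13} P. Bonatti, L. Sauro. A confidentiality model for ontologies. In \emph{Proc. ISWC}, 2013.
\bibitem{CDLLR07} D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: The DL-Lite family. \emph{J. Autom. Reasoning} 39, 2007.
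\bibitem{CLRS20} G. Cima, D. Lembo, R. Rosati, D. F. Savo. Controlled query evaluation in description logics through instance indistinguishability. In \emph{Proc. IJCAI}, 2020.
\bibitem{CKKZ15} B. Cuenca Grau, E. Kharlamov, E. Kostylev, D. Zheleznyakov. Controlled query evaluation for Datalog and OWL 2 profile ontologies. In \emph{Proc. IJCAI}, 2015.
\bibitem{ESW95} P. Erd\H{o}s, S. Suen, P. Winkler. On the size of a random maximal graph. \emph{Random Struct. Algorithms} 6, 1995.
\bibitem{GW01} B. G\"artner, E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
\bibitem{Har60} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{KSV09} M. Krivelevich, B. Sudakov, D. Vilenchik. On the random satisfiable process. \emph{Combin. Probab. Comput.} 18, 2009. arXiv:0807.4326.
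\bibitem{LeRS19} D. Lembo, R. Rosati, D. F. Savo. Revisiting controlled query evaluation in description logics. In \emph{Proc. IJCAI}, 2019.
\bibitem{LWZ20} S. Lovett, K. Wu, J. Zhang. Decision list compression by mild random restrictions. In \emph{Proc. STOC}, 2020.
\bibitem{MS65} T. Motzkin, E. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.
\bibitem{Nab06} S. Nabar, B. Marthi, K. Kenthapadi, N. Mishra, R. Motwani. Towards robustness in query auditing. In \emph{Proc. VLDB}, 2006.
\bibitem{NT00} J. Ne\v{s}et\v{r}il, C. Tardif. Duality theorems for finite structures (characterising gaps and good characterisations). \emph{J. Combin. Theory Ser. B} 80, 2000.
\end{thebibliography}
\end{document}
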